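\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\sg}[1]{{#1}^{\langle p\rangle}}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\bf Testing parameter constancy in causal time series\\ with finite-sample level and no loss of power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1cm}

\noindent\textbf{Abstract.} We construct a test of parameter constancy for affine causal models, such as AR($\infty$), ARCH($\infty$) and GARCH models. Its level is at most $\alpha$ for every sample size, every parameter value and every innovation law. It is consistent against any finite number of changes. For every innovation density with finite Fisher information, it attains the local power bound of an oracle who knows the density, the baseline parameter and the unobserved past. For GARCH(1,1), the initial variance is unrestricted and the power results hold in the interior of the strict stationarity region, with any small moment of the innovations. For general infinite memory, the past is assumed to lie in a large ball and the Lipschitz coefficients to be $O(k^{-\ell})$ with $\ell>3/2$. We show that neither condition can be removed.

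\section{Introduction}

Tests for a change in the parameter of a time series are usually built from cumulated scores \cite{Ny,HK,BHK}, cumulated residuals \cite{KY} or estimators computed on subsamples \cite{LHNN}. Kengne \cite{K} developed the last approach for the causal models of Bardet and Wintenberger \cite{BW},
\begin{equation}\label{model}
X_t=f_\theta(X_{t-1},X_{t-2},\dots)+M_\theta(X_{t-1},X_{t-2},\dots)\,\xi_t,\qquad \theta\in\Theta\subset\R^d,\quad M_\theta>0 .
\end{equation}
He compares Gaussian quasi-likelihood estimators, bounds the asymptotic level and proves consistency against one change.

These procedures, and their robust versions \cite{SK,Rob}, are calibrated by limit theorems at a stationary, identified, interior parameter. For GARCH(1,1) with $n=500$, the rejection rate reported in \cite{K} is $0.100$ at the nominal level $0.05$. The Gaussian quasi-likelihood also requires four moments and loses power when the innovations are not Gaussian. We ask whether a single test can have a guaranteed level and the best possible power.

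We observe $X_1,\dots,X_n$, but not the past $U=(X_0,X_{-1},\dots)$. The innovations $\xi_1,\dots,\xi_n$ are independent, and independent of $U$. The hypotheses are:

\medskip\noindent
$H_0$: equation (\ref{model}) holds for $1\le t\le n$ with one parameter $\theta_0$ and one innovation law $P$;

\noindent
$H_1$: there are $0=\tau_0<\dots<\tau_K=1$ and pairs $(\theta_j,P_j)$, not all equal, such that (\ref{model}) holds with parameter $\theta_j$ and innovation law $P_j$ on $T_j=\{t:n\tau_{j-1}<t\le n\tau_j\}$.

\medskip
The law $P$ is not normalized. A parameter which only shifts or rescales the innovations is therefore treated as part of $P$, and its changes are covered by $H_1$.

The answer to our question is positive. The test below has level $\alpha$ for each $n$, with no assumption of stationarity, moments or identifiability (Theorem \ref{t1}). It is consistent against $H_1$ (Theorem \ref{t2}). It attains the Neyman--Pearson bound against any given mixture of centered local parameter paths, simultaneously for all regular innovation densities (Theorem \ref{t3}). This holds for all coordinates, although the GARCH scale, for instance, cannot be estimated adaptively \cite{DK}. Theorem \ref{t4} shows that $\ell=3/2$ is the exact memory threshold for these properties to be compatible.

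The reason is the following. For a wrong value of $\theta$, the residuals are still stationary under $H_0$, so their effect on a comparison between two parts of the sample cancels. Maximizing a permutation $p$-value over the plausible parameters and pasts then costs nothing to first order. The main work is to prove this uniformly, with an estimated score function and with paths regenerated from residuals drawn without replacement.

Several ingredients are borrowed. Maximizing a $p$-value over a confidence set is the device of Berger and Boos \cite{BB} and Dufour \cite{D}. Dufour and Kiviet \cite{DKi} obtained finite-sample tests for structural change in Gaussian first order autoregressions by related bounds. Cs\'aji \cite{Cs} permuted residuals to build exact confidence regions for GARCH parameters. Permutation tests for a change in independent data are studied in \cite{AH}. Optimal tests of constancy for a given likelihood are due to Andrews and Ploberger \cite{AP}; see also \cite{EM}. Adaptation and its link with distribution-free inference are developed in \cite{Bi,DKW,HW}. We estimate the score as in Cox \cite{Cox} and use H\'ajek's rank coupling \cite{Ha}. To our knowledge, no earlier test of constancy for these models combines finite-sample validity under an unknown law with the parametric power bound.

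Section 2 gives the assumptions, some examples and the test. Section 3 states the results, and Section 4 contains the proofs.

\section{Assumptions and test statistic}

\subsection{Assumptions on the class of models}

The assumptions of this subsection are used only for the power of the test. Take $p=1$, or take $p=2$ and $f_\theta=0$ (ARCH-type models). Put $N_\theta=M_\theta^p$. We write $\partial$ for differentiation in $\theta$ and $|\cdot|$ for the Euclidean norm.

\medskip\noindent
{\bf Assumption K.} {\it The set $\Theta$ is compact and convex, and $\inf_{\theta,x}M_\theta(x)>0$. For $\Psi=f,N$, the map $\theta\mapsto\Psi_\theta(x)$ is twice continuously differentiable. For $i=0,1,2$, $\sup_\theta|\partial^i\Psi_\theta(0)|<\infty$ and
$$\sup_\theta|\partial^i\Psi_\theta(x)-\partial^i\Psi_\theta(y)|\le\sum_{k\ge1}\alpha_k^{(i)}|x_k^p-y_k^p|,$$
with summable coefficients such that $\alpha_k^{(0)}+\alpha_k^{(1)}=O(k^{-\ell})$ for some $\ell>3/2$.}

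\medskip
The test depends on a set $\cU$ of candidate pasts $u=(u_0,u_1,\dots)$, where $u_i$ stands for $X_{-i}$. We work in one of two settings.

\medskip\noindent
{\bf Setting (L).} Assumption K holds and
$$\cU=\{u:\|u\|\le R\},\qquad \|u\|=\sum_{i\ge0}\frac{|u_i|^p}{(i+2)\log^2(i+2)} .$$
Let $\alpha_k(\Psi_\theta)$ be the Lipschitz constant of $\Psi_\theta$ in $x_k^p$. The pair $(\theta,P)$ is \emph{stable} if $\E|\xi_0|^r<\infty$ for some $r>p$ and
$$\sum_k\alpha_k(f_\theta)+\E|\xi_0|^p\sum_k\alpha_k(N_\theta)<1 .$$

\noindent
{\bf Setting (G).} The model is GARCH(1,1):
$$f_\theta=0,\qquad N_\theta(x)=M_\theta^2(x)=1+a\sum_{k\ge1}\beta^{k-1}x_k^2,\qquad\theta=(a,\beta)\in[0,\bar a]\times[0,\bar\beta],$$
with $0<\bar\beta<1$. Assumption K holds with geometric coefficients. We take $\cU=\{(u_0,0,0,\dots):u_0\in\R\}$. The pair $(\theta,P)$ is \emph{stable} if $a>0$, $P$ has a bounded density, $\E|\xi_0|^r<\infty$ for some $r>0$, and $\E\log(\beta+a\xi_0^2)<0$.

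\medskip
A stable pair has a causal, stationary and ergodic solution; see \cite{DW,BW} for (L) and \cite{Ne} for (G). In the next two conditions, functions are evaluated at the past of this solution.

\medskip\noindent
{\bf Assumption Id$(\theta_0,P)$.} {\it $P$ is nondegenerate. If $(f_\theta-f_{\theta_0})/M_{\theta_0}$ and $M_\theta/M_{\theta_0}$ are both a.s.\ constant, then $\theta=\theta_0$.}

\medskip\noindent
{\bf Assumption Reg$(\theta_0,P)$.} {\it The pair is stable, Id holds, $\theta_0$ is interior to $\Theta$, and:
\begin{itemize}
\item[(R1)] $P$ has an absolutely continuous density $\lambda$ with $\int(1+x^2)\lambda'(x)^2/\lambda(x)\,dx<\infty$;
\item[(R2)] $\E\sup_\theta(|\partial f_\theta|^2+|\partial M_\theta|^2)/M_{\theta_0}^2<\infty$, the supremum being over a neighborhood of $\theta_0$;
\item[(R3)] there is no $v\neq0$ such that $v^\top\partial f_{\theta_0}/M_{\theta_0}$ and $v^\top\partial M_{\theta_0}/M_{\theta_0}$ are both a.s.\ constant.
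\end{itemize}}

\subsection{Examples}

\begin{enumerate}
\item {\it AR($\infty$) and ARCH($\infty$) models.} Take $f_\theta=\sum_k\phi_k(\theta)x_k$ and $M_\theta=1$, or $N_\theta=1+\sum_k\phi_k(\theta)x_k^2$ with $\phi_k\ge0$. The contraction condition is $\sum|\phi_k|<1$ in the first case and $\E\xi_0^2\sum\phi_k<1$ in the second. Suppose that $P$ has a density. Then no nontrivial affine relation holds between the $X_{-k}^p$, since its most recent term would make an innovation a function of its own past. So Id and (R3) hold when $\theta\mapsto(\phi_k(\theta))_k$ is injective with injective derivative. Condition (R2) holds if $\E|X_0|^{2p}<\infty$.

\item {\it GARCH(1,1) models.} The usual equation $\sigma_t^2=\omega+\alpha_1X_{t-1}^2+\beta\sigma_{t-1}^2$ is of the form (G) with $a=\alpha_1(1-\beta)/\omega$, once the innovations are multiplied by $(\omega/(1-\beta))^{1/2}$. The logarithmic condition is that of strict stationarity. The argument of the first example gives Id and (R3), and Lemma \ref{l2} gives (R2). Thus every stable interior pair satisfying (R1) satisfies Reg. This includes integrated GARCH models and innovations without a first moment.
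\end{enumerate}

\subsection{The test}

Fix an integer $J\ge1$ and a number $\gamma>0$. For $(\theta,u)\in\Theta\times\cU$ define the residuals
$$e_t(\theta,u)=\frac{X_t-f_\theta(X_{t-1},\dots,X_1,u)}{M_\theta(X_{t-1},\dots,X_1,u)},\qquad 1\le t\le n .$$
A bar denotes an average over $t=1,\dots,n$. Let $g_j(x)=\cos(j\operatorname{arccot}x)$ for $j\ge0$. The span of these functions is the set of polynomials in $x/\sqrt{1+x^2}$. It determines probability laws, and it is dense in $L^2(P)$ for every $P$.

\medskip\noindent
{\bf A confidence set.} An \emph{instrument} is a product $w_t=g_{j_1}(X_{t-1})\cdots g_{j_k}(X_{t-k})$, $k\ge0$, in which unobserved values are replaced by $0$. Enumerate all pairs $(g_j,w)$ with $j\ge1$. Let $\cC_n$ be the set of $(\theta,u)\in\Theta\times\cU$ whose residuals satisfy
\begin{align}
\max_{k\le n}\Big|\sum_{t\le k}w_t\big(g_j(e_t)-\overline{g_j(e)}\big)\Big|&\le\sqrt{8n\log(4J/\gamma)}\quad\text{for the first $J$ pairs},\label{c1}\\
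\#\{t:|e_t|\le|e_1|\}&>\gamma n.\label{c2}
\end{align}

\noindent
{\bf A statistic for each $(\theta,u)$.} Let $e\in\R^n$ be any vector, and let $x_1,\dots,x_n$ be the path produced by (\ref{model}) from the past $u$ and the innovations $e$. With $g=(g_1,\dots,g_J)^\top$, let $\widehat\Sigma$ be the empirical covariance matrix of the $g(e_t)$. Let $\widehat D$ be the $2\times J$ matrix whose $j$th column is the average of $(g_j'(e_t),e_tg_j'(e_t))^\top$. The estimated location and scale score is
$$\widehat\varphi(x)=\widehat A\big(g(x)-\overline{g(e)}\big),\qquad \widehat A=\widehat D\,(\widehat\Sigma+J^{-1}\mathrm{Id})^{-1}.$$
It does not depend on the order of the $e_t$. Define the $(d+2)\times2$ matrix
$$Z_\theta=\begin{pmatrix}\partial f_\theta/M_\theta&\partial M_\theta/M_\theta\\1&0\\0&1\end{pmatrix},$$
and let $Z^J_\theta$ be obtained by clipping its entries at $\pm J$. For a sequence $y$, let $\BB[y]$ be the piecewise linear function on $[0,1]$ with $\BB[y](k/n)=n^{-1/2}\sum_{t\le k}(y_t-\bar y)$. Put
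$$S_t=Z_\theta^J(x_{t-1},\dots,x_1,0,0,\dots)\,\widehat\varphi(e_t),\qquad T(e;\theta,u)=\Phi\big(\BB[S],\overline{SS^\top}\big),$$
where $\Phi$ is a measurable functional chosen by the user. The analogue of the statistic of \cite{K} is
$$\Phi_{\sup}(b,I)=\sup_\tau b(\tau)^\top I^{-1}b(\tau),$$
set to $0$ when $I$ is singular. No trimming is needed.

\medskip\noindent
{\bf The $p$-value.} With $e=e(\theta,u)$ and $e_\pi=(e_{\pi(1)},\dots,e_{\pi(n)})$, put
$$p_n(\theta,u)=\frac1{n!}\#\{\pi:T(e_\pi;\theta,u)\ge T(e;\theta,u)\},\qquad \widehat p_n=2\gamma+\sup_{(\theta,u)\in\cC_n}p_n(\theta,u),$$
with $\sup\emptyset=0$. The test rejects $H_0$ when $\widehat p_n\le\alpha$. Probabilities are outer probabilities where necessary. In asymptotic statements, $J$, $R$ and $1/\gamma$ tend to infinity and are $n^{o(1)}$. For example, all three may be of order $\log n$.

\section{Main results}

\subsection{The level under the null hypothesis}

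We say that $U$ is \emph{represented in $\cU$} if some $u\in\cU$ produces the same path as $U$ in (\ref{model}) at $\theta_0$, whatever the innovations.

\begin{Theo}\label{t1}
Let $n$, $\Theta$, $\cU$, $J$, $\gamma$ and $\Phi$ be arbitrary, and assume only that the functions defining the test are measurable. Under $H_0$, for every $\theta_0\in\Theta$, every law $P$ and every past $U$ represented in $\cU$,
$$\PP(\widehat p_n\le\alpha\mid U)\le\alpha\qquad\text{for all }\alpha\in(0,1).$$
\end{Theo}

\begin{rem}
In setting (G), every past giving a finite variance is represented. The level is then guaranteed at boundary, unidentified and explosive parameters alike. For a Markov model of finite order, the first observations can serve as a known past. In setting (L), if $\sup_{t\le0}\E|X_t|^p\le m_0$, then $\PP(\|U\|>R)\le3m_0/R$. Taking $R=3m_0/\gamma$ and adding $\gamma$ to $\widehat p_n$ gives an unconditional level $\alpha$, and changes none of the limits below.
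\end{rem}

\subsection{Fixed alternatives}

\begin{Theo}\label{t2}
In setting (L) or (G), assume $H_1$. Suppose that each $(\theta_j,P_j)$ is stable and satisfies Id, and that $U$ is the stationary past of the first regime. Then $\PP(\cC_n=\emptyset)\to1$. In particular, the power of the test tends to one.
\end{Theo}

\subsection{Local alternatives}

Assume Reg$(\theta_0,P)$, and let $U$ be the stationary past. For $h:[0,1]\to\R^{d+2}$ of bounded variation, let $\PP_{n,h}$ be the law of $(X_t)_{t\le n}$ when, for $1\le t\le n$,
$$X_t=f_{\theta_t}(X_{t-1},\dots)+M_{\theta_t}(X_{t-1},\dots)\big(\mu_t+(1+\varsigma_t)\xi_t\big),\qquad(\theta_t-\theta_0,\mu_t,\varsigma_t)=\frac{h(t/n)}{\sqrt n}.$$
This covers single, multiple and gradual changes. The score and the information are
$$\varphi(x)=-\Big(\frac{\lambda'}{\lambda}(x),\ 1+x\frac{\lambda'}{\lambda}(x)\Big)^\top,\qquad S_t^0=Z_{\theta_0}(X_{t-1},X_{t-2},\dots)\,\varphi(\xi_t),\qquad I=\E S_0^0S_0^{0\top}.$$
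Let $B$ be a Brownian bridge with covariance $(\tau\wedge\tau'-\tau\tau')I$, and put $H(\tau)=\int_0^\tau h-\tau\int_0^1h$.

Let $\nu$ be a probability measure on paths $h$ with $\int_0^1h=0$ and uniformly bounded variation, not concentrated on paths that vanish almost everywhere. Define
$$\Phi_\nu(b,I)=\int\exp\Big(-\int_0^1b^\top dh-\frac12\int_0^1h^\top Ih\Big)\nu(dh).$$

\begin{Theo}\label{t3}
In setting (L) or (G), assume Reg$(\theta_0,P)$. Then $I$ is positive definite, and the following hold.
\begin{itemize}
\item[(a)] Suppose that $\Phi$ is continuous at every point $(b,I)$, for the uniform norm on $b$, and that $\Phi(B,I)$ has a continuous distribution function $G$. Under every $\PP_{n,h}$,
$$\widehat p_n=1-G\big(\Phi(\BB[S^0],I)\big)+o_P(1).$$
If $G(c_\alpha)=1-\alpha$, then $\PP_{n,h}(\widehat p_n\le\alpha)\to\PP\big(\Phi(B+IH,I)>c_\alpha\big)$. The limit equals $\alpha$ for $h=0$.
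\item[(b)] Part (a) applies to $\Phi_\nu$. Let $\psi_n$ be any tests with $\limsup\E_{n,0}\psi_n\le\alpha$. They may depend on $\theta_0$, $\lambda$ and $U$. Then the test built with $\Phi_\nu$ satisfies
$$\limsup_n\int\E_{n,h}\psi_n\,\nu(dh)\le\lim_n\int\PP_{n,h}(\widehat p_n\le\alpha)\,\nu(dh).$$
\end{itemize}
\end{Theo}

\begin{rem}
Part (a) also applies to $\Phi_{\sup}$. It says that the test is asymptotically equivalent to the score test that uses the true parameter, density and past. The centering of $h$ in (b) only fixes the null point with which a path is compared, since the limit in (a) is unchanged when a constant is added to $h$. The bound in (b) applies in particular to the tests cited in the introduction, wherever their asymptotic level is valid. Compared with \cite{K}, the memory condition is $\ell>3/2$ instead of $\ell>2$ and the fourth moment is not required. On the other hand, Theorem \ref{t3} requires (R1).
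\end{rem}

\subsection{The conditions on the memory and on the past are necessary}

\begin{Theo}\label{t4}
Let $\ell>1$, $\theta>0$ and $n\ge2$. Consider the AR($\infty$) model with $\phi_k=\theta\,2^{-\ell\lfloor\log_2k\rfloor}$. Suppose that a test based on $X_1,\dots,X_n$ has level $\alpha$ for every innovation law and every past with $\|U\|\le R$, where $R\le\infty$. Let the innovations be shifted by $\mu_1$ up to a time $k^*<n$ and by $\mu_2$ afterwards, with
$$|\mu_2-\mu_1|\le\tfrac12\,4^{-\ell}\,\theta R\,n^{1-\ell}\log^2n .$$
Then the power of the test is at most $\alpha+\PP(\|U\|>R/2)$.
\end{Theo}

For $\ell\le3/2$ and $R\to\infty$, a valid test therefore has no asymptotic power beyond $\alpha$ against any such shift of order $n^{-1/2}$. So Theorem \ref{t3} fails for every test. For $R=\infty$, no shift of any size can be detected, whatever $\ell$.

\begin{rem}
Our results concern level and first order power. Computing $\widehat p_n$ requires a global maximization, and any upper bound on the supremum preserves the level. We have not studied the computational cost, nor how conservative the test is at moderate sample sizes.
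\end{rem}

\section{Proofs of the main results}

The letters $C$ and $c$ denote positive constants that may change from line to line. We write $O_P(n^{b+})$ for a quantity that is $O_P(n^{b+\epsilon})$ for every $\epsilon>0$. Powers of $J$ are absorbed in this notation. Except in the proof of Theorem \ref{t4}, we decrease $\ell$ so that $3/2<\ell<2$. Put $\sg x=\operatorname{sgn}(x)|x|^p$.

For a stable pair $(\theta_0,P)$ we choose exponents $s$ and $q$ as follows.
\begin{itemize}
\item In (L), take $s=1$ and $q\in(1,2]$ so close to $1$ that the contraction condition holds with $\||\xi_0|^p\|_q$ in place of $\E|\xi_0|^p$. Then $\E|X_0|^{pq}<\infty$.
\item In (G), take $q=2$ and $s\le1/2$ so small that $\E|\xi_0|^{4s}<\infty$ and $\E(\beta_0+a_0\xi_0^2)^s<1$. Then $\E|X_0|^{2s}<\infty$.
\end{itemize}
Under $H_1$ we use the same $s$ for all regimes.

Let $\Psi=(f,N,\partial f,\partial N)$ and $V(y)=1+\sum_k(\alpha_k^{(0)}+\alpha_k^{(1)}+\alpha_k^{(2)})^s|y_k|^{ps}$. Assumption K gives $|\Psi_\theta(y)|^s\le CV(y)$ and
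\begin{equation}\label{lip}
|\Psi_\theta(x)-\Psi_{\theta'}(y)|^s\le C\sum_kk^{-\ell}|x_k^p-y_k^p|^s+C|\theta-\theta'|^sV(y).
\end{equation}

We consider the products $F=z\,\chi(e)$. Here $z$ is an entry of $Z^J$, possibly the constant $1$, and $\chi$ is one of $g_ig_j$, $g_j'$, $xg_j'$ with $0\le i,j\le J$. All these functions satisfy $|\chi(x)|+(1+|x|)|\chi'(x)|\le CJ^2$. Hence, for a fixed observation $X_t$, $z$ and $\chi(e)$ are bounded and Lipschitz functions of $\Psi$, with constants at most $CJ^C$. Write $F_t(\theta,u)$ for the value used by the test on the observed data. Write $F_t(\theta)$ and $e_t(\theta)$ for the values computed with the true past $U$.

\subsection{Some preliminary results}

\begin{lem}\label{l1}
Let $X'$ be the stationary solution for a stable pair $(\theta_0,P)$, with innovations $\xi$, and put $V_t=V(X'_{t-1},\dots)$. Let $X$ be generated for $t\ge1$ from some past, with a parameter $\theta$ near $\theta_0$ and arbitrary innovations $e_t$. Put
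$$\eta_t=|\theta-\theta_0|^s(1+|\xi_t|^{ps})+|\sg{e_t}-\sg{\xi_t}|^s .$$
There are $d_t\ge0$, determined by the two paths up to time $t$, such that for $t\ge1$,
\begin{align}
d_t&\le\sum_{k\ge1}\big(\kappa_k+\kappa_k'\varrho(\xi_t)+Ck^{-\ell}\eta_t\big)d_{t-k}+C\eta_tV_t,\label{rec}\\
|X_t^p-X_t'^p|^s&\le C\big(d_t+d_{t-1}+|\theta-\theta_0|^s(V_t+V_{t+1})\big).\label{rec2}
\end{align}
Here $\kappa_k,\kappa'_k=O(k^{-\ell})$ and $\sum_k(\kappa_k+\kappa_k'\E\varrho(\xi_0))<1$.
\end{lem}

\begin{proof}
In (L), take $d_t=|X_t^p-X_t'^p|$ for all $t$, $\varrho(x)=|x|^p$, $\kappa_k=\alpha_k(f_{\theta_0})$ and $\kappa_k'=\alpha_k(N_{\theta_0})$. Subtract the two equations $X_t^p=f+Ne_t^p$. Then use $\alpha_k(f_\theta)\le\alpha_k(f_{\theta_0})+|\theta-\theta_0|\alpha_k^{(1)}$ and the same bound for $N$.

In (G), let $N_t$ and $N_t'$ be the values of $N$ along the two paths. They obey
$$N_{t+1}=1-\beta+\beta N_t+aX_t^2=1-\beta+(\beta+ae_t^2)N_t$$
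and its analogue at $\theta_0$. Take $d_t=|N_{t+1}-N'_{t+1}|^s$ for $t\ge0$, and $d_t=0$ for $t<0$. Take $\varrho(x)=(\beta_0+a_0x^2)^s$, $\kappa'_1=1$, and all other coefficients zero. By subadditivity of $x\mapsto x^s$, the second form of the recursion gives (\ref{rec}). The first form gives (\ref{rec2}), because $a_0>0$.
\end{proof}

\begin{lem}\label{l2}
\begin{itemize}
\item[(i)] Under $H_0$ with a stable pair and stationary past, or under the assumptions of Theorem \ref{t2}, there is $\Lambda_n=O_P(n^{0+})$ with the following property. Put $\delta_t=\Lambda_nt^{1-\ell}\log^2(t+2)$. For all $(\theta,u)\in\cC_n$, replacing $U$ by $u$ changes $(f,N)$ at time $t$ by at most $\delta_t^{1/s}$, and replacing $U$ by $0$ changes $\Psi$ by at most $\delta_t^{1/s}$. Consequently,
$$\sup_{\cC_n}\max_F\sum_{t\le n}|F_t(\theta,u)-F_t(\theta)|=O_P(n^{1/2-c}).$$
\item[(ii)] For a stable pair with $\theta_0$ interior, there is a stationary $W_t\in L^q$ such that, near $\theta_0$, $|Z_\theta|\le W_t$ and $|F_t(\theta)-F_t(\theta')|\le CJ^CW_t|\theta-\theta'|$. In (G), condition (R2) holds.
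\item[(iii)] Let $X$ be any solution for a stable pair on $t\ge1$, whose past has bounded moments of order $ps$. Let $X'$ be the stationary solution with the same innovations for $t\ge1$. Both pasts are independent of these innovations. Then $X$ has bounded moments of order $ps$, and
$$\sum_{t\le m}\E|X_t^p-X_t'^p|^s\le Cm^{2-\ell},\qquad\sum_{t\le m}\E\sup_{\theta\in\Theta}|F_t(\theta)-F'_t(\theta)|\le CJ^Cm^{2-\ell},$$
where $F'$ is computed from $X'$.
\end{itemize}
\end{lem}

\begin{proof}
(i) In (L), we have $\sum_{i\ge0}(t+i)^{-\ell}|u_i|^p\le C\|u\|t^{1-\ell}\log^2(t+2)$. So $\Lambda_n=C(R+\|U\|)$ works.

In (G), the past $u$ adds $\beta^{t-1}y$ to $N$, where $y=au_0^2$, and the effect of $U$ decays geometrically. It suffices to show that $\sup_{\cC_n}y=O_P(n^{0+})$. Let $\epsilon=\gamma^{2/s}$, and let $\bar N_t$ be the supremum over $\theta$ of $N$ computed with zero past. Call $t$ bad if $X_t^2<\epsilon$ or $\bar N_t>1/\epsilon$. We have $X_t^2\ge\xi_t^2$, the densities are bounded, and $\E\bar N_t^s\le C$. (Under $H_1$, the last bound follows from (iii), applied to one regime after another.) So the expected number of bad indices is at most $Cn\gamma^2$. With probability tending to one, there are at most $\gamma n/2$ of them. Condition (\ref{c2}) then provides an index $t>\gamma n/2$, not bad, with $e_t^2\le e_1^2$. This inequality implies
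$$\epsilon(1+y)\le X_1^2\big(1/\epsilon+\bar\beta^{\gamma n/2-1}y\big).$$
Hence $y\le2X_1^2/\epsilon^2$ on all of $\cC_n$, with probability tending to one.

The last assertion of (i) follows from $|F_t(\theta,u)-F_t(\theta)|\le CJ^C\delta_t$ and $\ell>3/2$.

(ii) It suffices to bound the first two derivatives of $f_\theta$ and $N_\theta$, divided by $M_\theta$ and $N_\theta$ respectively. In (L), take $W_t=CV_t$. In (G) we use the standard bound $x/(1+x)\le x^{s/4}$, as in \cite{FZ}. Near $\theta_0$ it gives
$$\frac{|\partial N_\theta|+|\partial^2N_\theta|}{N_\theta}\le C+C\sum_kk^2(\bar\beta^kX_{t-k}^2)^{s/4}=:W_t\in L^4 .$$
For $\beta\le(1+\epsilon)\beta_0$ it also gives $N_\theta/N_{\theta_0}\le C+C\sum_k(1+\epsilon)^k(\beta_0^kX_{t-k}^2)^{s/4}$, which is in $L^4$ for small $\epsilon$. Since $|\partial M_\theta|^2/M_{\theta_0}^2\le W_t^2N_\theta/N_{\theta_0}$, (R2) follows.

(iii) Apply (\ref{rec}) with $\eta_t=0$ and take expectations. By induction, $\E d_t$ is bounded. Summing over $t\le m$ and using the contraction gives $\sum_{t\le m}\E d_t\le C\sum_{t\le m}t^{1-\ell}$. With (\ref{rec2}), this proves the first two claims.

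Next, $e_t(\theta)=(f_{\theta_0}-f_\theta+M_{\theta_0}\xi_t)/M_\theta$. So $F_t(\theta)$ is a Lipschitz function of $(\Psi_{\theta_0},\Psi_\theta)$, with constant $CJ^C(1+|\xi_t|)$ if $p=1$ and $CJ^C$ if $p=2$. It is also bounded by $CJ^C$. The last claim follows from (\ref{lip}) and the independence of $\xi_t$ from both pasts.
\end{proof}

For a stable pair $(\theta_0,P)$ and a pair $(g_j,w)$, let $\Gamma(\theta)=\operatorname{Cov}(w_0,g_j(e_0(\theta)))$. It is computed under the stationary solution, with the true lags in $w_0$.

\begin{lem}\label{l3}
Under Id$(\theta_0,P)$, if $\Gamma(\theta)=0$ for all pairs $(g_j,w)$, then $\theta=\theta_0$.
\end{lem}

\begin{proof}
Products of the $g_j$ determine joint laws, so $e_0(\theta)$ is independent of $(X_{-1},X_{-2},\dots)$. Given this past, $e_0(\theta)$ is an increasing affine function of $\xi_0$. Distinct increasing affine maps send a nondegenerate law to distinct laws. The two coefficients of the map are therefore constant, and Id applies.
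\end{proof}

In the rest of this subsection we work under $\PP_{n,0}$ and assume Reg. By (R1), integration by parts gives
\begin{equation}\label{ibp}
\E\varphi(\xi_0)=0,\qquad\E\,g_j(\xi_0)\varphi(\xi_0)=\E\big(g_j'(\xi_0),\xi_0g_j'(\xi_0)\big)^\top .
\end{equation}
The two coordinates of $\varphi$ are linearly independent in $L^2(P)$. Indeed, a relation between them would give $\int(c_1+c_2x)\chi'(x)\lambda(x)\,dx=0$ for all smooth compactly supported $\chi$. Then the integrable function $(c_1+c_2x)\lambda(x)/(1+|x|)$ would be a multiple of $1/(1+|x|)$, hence zero, so $c_1=c_2=0$. Together with (R3), this shows that $I$ is positive definite. It also shows that the vectors on the right of (\ref{ibp}) span $\R^2$.

\begin{lem}\label{l4}
We have $\PP(\cC_n\ne\emptyset)\to1$ and $\sup_{\cC_n}|\theta-\theta_0|=O_P(n^{-1/2+})$.
\end{lem}

\begin{proof}
The past is represented in $\cU$ with probability tending to one. The first claim then follows from the proof of Theorem \ref{t1} below.

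For the second, Lemma \ref{l2}(ii) allows differentiation under the expectation:
$$-v^\top\partial\Gamma(\theta_0)=\E g_j'(\xi_0)\operatorname{Cov}\Big(w_0,\frac{v^\top\partial f_{\theta_0}}{M_{\theta_0}}\Big)+\E\xi_0g_j'(\xi_0)\operatorname{Cov}\Big(w_0,\frac{v^\top\partial M_{\theta_0}}{M_{\theta_0}}\Big).$$
If this vanishes for all pairs, then both covariances vanish for all $w$, and $v=0$ by (R3). So finitely many pairs give a vector $\Gamma$ with injective derivative at $\theta_0$. By Lemma \ref{l3} and compactness, we can add finitely many pairs so that $\Gamma$ has no zero outside a given small ball around $\theta_0$.

Let $\Gamma_n(\theta)$ be the corresponding vector of empirical covariances, computed with $e_t(\theta)$. By the uniform ergodic theorem, $\Gamma_n\to\Gamma$ uniformly on $\Theta$, and $\partial\Gamma_n\to\partial\Gamma$ uniformly near $\theta_0$. Hence, with probability tending to one, $|\Gamma_n(\theta)-\Gamma_n(\theta_0)|\ge c|\theta-\theta_0|$ on $\Theta$. On $\cC_n$, (\ref{c1}) and Lemma \ref{l2}(i) give $\Gamma_n(\theta)=O_P(n^{-1/2+})$ uniformly. Finally $\Gamma_n(\theta_0)=O_P(n^{-1/2})$, because $w_t(g_j(\xi_t)-\E g_j(\xi_0))$ is a bounded martingale difference.
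\end{proof}

Let $D$ and $\Sigma$ be the values of $\widehat D$ and $\widehat\Sigma$ under $P$, and put $A=D(\Sigma+J^{-1}\mathrm{Id})^{-1}$. Both $A$ and $\widehat A$ are bounded by $CJ^C$. Define
$$Z_t^J=Z^J_{\theta_0}(X_{t-1},X_{t-2},\dots),\qquad\widetilde S_t=Z_t^JA\big(g(\xi_t)-\overline{g(\xi)}\big).$$
For two sequences put $\operatorname{dist}(y,y')=\|\BB[y-y']\|_\infty+\big(\overline{|y-y'|^2}\big)^{1/2}$. Let $S(\theta,u)$ be the sequence $S_t$ computed from the observed residuals.

\begin{lem}\label{l5}
Uniformly on $\cC_n$, $\widehat A-A=O_P(n^{-1/2+})$. Moreover $\operatorname{dist}(\widetilde S,S^0)\to0$ and $\sup_{\cC_n}\operatorname{dist}(S(\theta,u),S^0)\to0$ in probability.
\end{lem}

\begin{proof}
Lemmas \ref{l2}(i), \ref{l2}(ii) and \ref{l4} give
\begin{equation}\label{mean}
\sup_{\cC_n}\max_F\ \frac1n\sum_t|F_t(\theta,u)-F_t(\theta_0)|=O_P(n^{-1/2+}).
\end{equation}
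Each entry of $\widehat D$ and $\widehat\Sigma$ at the true residuals has an error of order $J^Cn^{-1/2}$. The inverse matrices have norm at most $J$. This proves the first claim.

\emph{Step 1: a bound for bridges.} Let $Y_t$ be either $F_t(\theta_0)$ or $F_t(\theta)-F_t(\theta_0)$, for a fixed $\theta$. Apply Lemma \ref{l2}(iii) with the innovations before time $1$ replaced by an independent copy. It gives some $m'\le m$ such that $Y_t'=\E[Y_t\mid\xi_{t-m'+1},\dots,\xi_t]$ satisfies $\E|Y_t-Y_t'|\le CJ^Cm^{1-\ell}$. Along each residue class modulo $m$, the $Y'_t$ are i.i.d., and $\|Y_t'\|_q\le\|Y_t\|_q$. The operator $\BB$ removes constants. So the inequalities of Doob and von Bahr--Esseen, applied to each class, give
$$\E\|\BB[Y]\|_\infty\le C\sqrt n\,\big((m/n)^{1-1/q}\|Y_0\|_q+J^Cm^{1-\ell}\big).$$
Since $\ell>3/2$, we can take $m=\lfloor n^b\rfloor$ with $b<1$ and $b(\ell-1)>1/2$. With Lemma \ref{l2}(ii), we obtain $c_0>0$ such that
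\begin{align}
\E\|\BB[F(\theta_0)]\|_\infty&\le Cn^{1/2-c_0},\label{b1}\\
\E\|\BB[F(\theta)-F(\theta_0)]\|_\infty&\le Cn^{-c_0}(1+\sqrt n|\theta-\theta_0|).\label{b2}
\end{align}

\emph{Step 2: uniformity.} Cover the ball of radius $n^{-1/2+\epsilon}$ around $\theta_0$ by a grid of mesh $n^{-1/2-\epsilon}$. It has $O(n^{2d\epsilon})$ points. Take $\epsilon$ with $(2d+1)\epsilon<c_0$. Sum (\ref{b2}) over the grid and over the $O(J^2)$ functions $F$. Use Lemma \ref{l2}(ii) between grid points, and Lemma \ref{l2}(i) for the past. This yields
\begin{equation}\label{b3}
\sup_{\cC_n}\max_F\|\BB[F(\theta,u)-F(\theta_0)]\|_\infty=O_P(n^{-c}).
\end{equation}
Each coordinate of $\BB[S(\theta,u)]$ is a sum of $2J$ terms $\widehat A_{ij}\big(\BB[z\,g_j(e)]-\overline{g_j(e)}\,\BB[z]\big)$. Replacing the bridges by their values at the truth costs $O_P(n^{-c})$, by (\ref{b3}). Replacing next $\widehat A$ by $A$ and $\overline{g_j(e)}$ by $\overline{g_j(\xi)}$ costs $O_P(n^{-1/2+}n^{1/2-c_0})$, by (\ref{mean}) and (\ref{b1}). The mean square distance is controlled by (\ref{mean}), since all terms are bounded by $CJ^C$. Thus $\sup_{\cC_n}\operatorname{dist}(S(\theta,u),\widetilde S)\to0$.

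\emph{Step 3: the score.} Let $\varphi_J=A(g-\E g(\xi_0))$. As in Step 2, (\ref{b1}) shows that $\widetilde S_t$ may be replaced by $Z_t^J\varphi_J(\xi_t)$. By (\ref{ibp}), $A$ minimizes
$$\E\big|\varphi(\xi_0)-A(g(\xi_0)-\E g(\xi_0))\big|^2+|A|^2/J .$$
The span of the $g_j$ is dense, so $\varphi_J\to\varphi$ in $L^2(P)$. By (R2), $Z_t^J\to Z_{\theta_0}$ in $L^2$. Hence $Z_t^J\varphi_J(\xi_t)-S_t^0$ is a stationary martingale difference whose variance tends to zero. Doob's inequality completes the proof.
\end{proof}

\begin{lem}\label{l6}
Let $y_1,\dots,y_n$ be drawn without replacement from a population of $n$ vectors with sum zero. Suppose that $(y_t)$ is adapted to $(\cG_t)$ and that, given $\cG_{t-1}$, $y_t$ is uniform among the remaining vectors. If the matrices $L_t$ are $\cG_{t-1}$-measurable, then
$$\E\max_k\Big|\sum_{t\le k}L_ty_t\Big|\le2\Big(\sum_t\E|L_ty_t|^2\Big)^{1/2}+\Big((1+\log n)\,\overline{|y|^2}\sum_t\E|L_t|^2\Big)^{1/2}.$$
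\end{lem}

\begin{proof}
The conditional mean $\bar y_t$ of $y_t$ is the average of $y_t,\dots,y_n$. Therefore $\E|\bar y_t|^2\le\overline{|y|^2}/(n-t+1)$. Apply Doob's inequality to $\sum L_t(y_t-\bar y_t)$, and the Cauchy--Schwarz inequality to $\sum|L_t||\bar y_t|$.
\end{proof}

We now couple the permutation distribution with an independent copy $(X^*,\xi^*)$ of the stationary process. Let $\PP^*$ and $\E^*$ be conditional on $(X_t)_{t\le n}$. Define $\pi$ by requiring that $\xi_{\pi(t)}$ has the same rank among $\xi_1,\dots,\xi_n$ as $\xi_t^*$ has among $\xi_1^*,\dots,\xi_n^*$. Under $\PP^*$, $\pi$ is a uniform permutation. Let $X^\pi$, $Z^\pi$ and $S^\pi$ be the path, the clipped matrices and the scores computed from $e_\pi(\theta,u)$. A star denotes a quantity computed from $X^*$.

\begin{lem}\label{l7}
For every $\epsilon>0$, $\sup_{\cC_n}\PP^*\big(\operatorname{dist}(S^\pi,S^{0*})>\epsilon\big)\to0$ in probability.
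\end{lem}

\begin{proof}
By Lemma \ref{l5}, we may replace $S^{0*}$ by $\widetilde S^*$. All bounds below are uniform on $\cC_n$ and hold on a set of data whose probability tends to one.

\emph{Step 1: the permuted residuals are close to $\xi^*$.} By (\ref{lip}) and Lemma \ref{l2}(i),
$$|\sg{e_t(\theta,u)}-\sg{\xi_t}|^s\le C(1+|\xi_t|^{ps})\big(|\theta-\theta_0|^sV_t+\delta_t\big).$$
By Lemma \ref{l4}, the average of the right side is $O_P(n^{-c})$.

To compare $\sg{\xi_{\pi(t)}}$ with $\sg{(\xi_t^*)}$, clip both at $\pm n^{1/4}$. These are two samples matched in increasing order. Their mean absolute difference is thus the integral over $[-n^{1/4},n^{1/4}]$ of the absolute difference of their empirical distribution functions. Its expectation is at most $2n^{-1/4}$. The $s$th power of the clipping error has expectation $O(n^{-(q-1)s/4})$. Hence there is $c_1>0$ such that
$$\eta_t=|\theta-\theta_0|^s(1+|\xi_t^*|^{ps})+|\sg{e_{\pi(t)}}-\sg{(\xi_t^*)}|^s$$
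satisfies $\PP^*(\bar\eta>n^{-2c_1})\to0$.

\emph{Step 2: the regenerated path is close to $X^*$.} Let $\cG_t$ be generated by the data, the order statistics of $\xi_1^*,\dots,\xi_n^*$, and $(\xi_i^*)_{i\le t}$. Given $\cG_{t-1}$, $\pi(t)$ is uniform among the unused indices, and it determines $\xi_t^*$ and $\eta_t$. The average $\bar\eta$ is $\cG_0$-measurable.

Put $n'=n-\lceil n^{1-c_1}\rceil$. Choose $\bar\varrho>\E\varrho(\xi_0)$ with $\sum_k(\kappa_k+\kappa_k'\bar\varrho)<1$. Let $E_t$ be the event that $\bar\eta\le n^{-2c_1}$ and that
$$\frac1{n-i+1}\sum_{j=i}^n\varrho(\xi_j^*)\le\bar\varrho\qquad\text{for all }1\le i\le t\wedge n'.$$
These events decrease with $t$, and $E_t\in\cG_{t-1}$. By Step 1 and the strong law of large numbers, $\PP^*(E_n)\to1$. For $t\le n'$, on $E_t$,
$$\E^*[\varrho(\xi_t^*)\mid\cG_{t-1}]\le\bar\varrho,\qquad\E^*[\eta_t\mid\cG_{t-1}]\le\frac{n\bar\eta}{n-t+1}\le n^{-c_1}.$$
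Apply (\ref{rec}) to $X^\pi$ and $X^*$, and put $D_t=\E^*[d_t1_{E_t}]$. For large $n$ and $t\le n'$,
$$D_t\le\sum_{k<t}\big(\kappa_k+\kappa'_k\bar\varrho+Ck^{-\ell}n^{-c_1}\big)D_{t-k}+C\sum_{k\ge t}k^{-\ell}\,\E^*d_{t-k}+Cn^{-c_1}.$$
The bounds on $u$ in the proof of Lemma \ref{l2}(i) show that the middle term is at most $C(1+\Lambda_n)t^{1-\ell}\log^2(t+2)$. The coefficients in the first sum add up to less than a constant smaller than one. Summing over $t$ therefore gives $\sum_{t\le n'}D_t\le n^{1-c}$.

Now use (\ref{rec2}), (\ref{lip}) and the fact that $Z^J$ is a bounded Lipschitz function of $\Psi$. Bound the last $n-n'$ terms by $CJ^2$ each. We obtain
\begin{equation}\label{zz}
\frac1n\sum_{t\le n}\E^*\big[|Z_t^\pi-Z_t^{J*}|^21_{E_t}\big]\le n^{-c}.
\end{equation}

\emph{Step 3: the scores.} Write
$$S_t^\pi-\widetilde S_t^*=(Z_t^\pi-Z_t^{J*})\,\widehat\varphi(e_{\pi(t)})+Z_t^{J*}y_t,\qquad y_t=\widehat\varphi(e_{\pi(t)})-A\big(g(\xi_t^*)-\overline{g(\xi^*)}\big).$$
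Given $\cG_0$, both $\widehat\varphi(e_{\pi(t)})$ and $y_t$ are drawn without replacement from populations with sum zero. Both are bounded by $CJ^C$. We have $|x-x'|^p\le2|\sg x-\sg{x'}|$, so Step 1 and Lemma \ref{l5} give $\overline{|y|^2}\le n^{-c}$ on the event $\{\bar\eta\le n^{-2c_1}\}$.

Apply Lemma \ref{l6} conditionally on $\cG_0$. For the first term take $L_t=(Z_t^\pi-Z_t^{J*})1_{E_t}$ and use (\ref{zz}). For the second take $L_t=Z_t^{J*}$. In both cases, the maximal partial sum has $\PP^*$-expectation at most $n^{1/2-c}$ on $E_n$. The same bounds control the mean squares. Since $\PP^*(E_n)\to1$, the lemma follows.
\end{proof}

\subsection{Proofs of the theorems}

\noindent{\bf Proof of Theorem \ref{t1}.}
Condition on $U$, and let $u$ represent it. Then $e_t(\theta_0,u)=\xi_t$. For a pair $(g_j,w)$, the variables $w_t(g_j(\xi_t)-\E g_j(\xi_1))$ are martingale differences, each lying in a predictable interval of length at most $2$. By the maximal Azuma--Hoeffding inequality, their partial sums exceed $x=\sqrt{2n\log(4J/\gamma)}$ in absolute value with probability at most $\gamma/(2J)$. The same bound holds for $n|\overline{g_j(\xi)}-\E g_j(\xi_1)|$. When neither event occurs, the left side of (\ref{c1}) is at most $2x$. So (\ref{c1}) fails with probability at most $\gamma$.

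At most $\gamma n$ indices $i$ satisfy $\#\{t:|\xi_t|\le|\xi_i|\}\le\gamma n$. By exchangeability, (\ref{c2}) fails with probability at most $\gamma$. Thus $\PP((\theta_0,u)\notin\cC_n\mid U)\le2\gamma$.

Exchangeability also gives $\PP(p_n(\theta_0,u)\le x\mid U)\le x$ for all $x\ge0$. If $\alpha<2\gamma$, the test never rejects. Otherwise, rejection implies that $(\theta_0,u)\notin\cC_n$ or that $p_n(\theta_0,u)\le\alpha-2\gamma$. The total probability is at most $\alpha$. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{t2}.}
Let $\E_i$ denote expectation under the stationary solution of regime $i$. For a pair $(g_j,w)$, put
$$m_j(\theta)=\sum_i(\tau_i-\tau_{i-1})\E_ig_j(e_0(\theta)),\qquad\Delta_i(\theta)=\E_i\big[w_0\big(g_j(e_0(\theta))-m_j(\theta)\big)\big].$$
Apply Lemma \ref{l2}(iii) to the regimes in turn. On $T_i$, it allows us to replace $X$ by the stationary solution, with an error $o_P(n)$ in the sums below. This includes the instruments: when $p=2$, the two paths have the same signs. With Lemma \ref{l2}(i) and the uniform ergodic theorem, we get, uniformly on $\cC_n$,
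$$\frac1n\sum_{t\in T_i}w_t\big(g_j(e_t)-\overline{g_j(e)}\big)=(\tau_i-\tau_{i-1})\Delta_i(\theta)+o_P(1).$$

Suppose that, for some $\theta$, all the $\Delta_i(\theta)$ vanish for all pairs. Taking $w=1$ shows that $e_0(\theta)$ has the same law in all regimes. Then $\Delta_i(\theta)$ is the covariance of Lemma \ref{l3} for regime $i$, so $\theta=\theta_i$ for every $i$. Consequently $e_0(\theta)=\xi_0$, and all the $P_i$ are equal. This contradicts $H_1$.

By continuity and compactness, there are finitely many pairs for which the largest $|\Delta_i(\theta)|$ is bounded away from zero on $\Theta$. For large $n$ these are among the first $J$ pairs. Each sum over $T_i$ is a difference of two partial sums, so it is $o(n)$ on $\cC_n$ by (\ref{c1}). Hence $\cC_n$ is empty with probability tending to one. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{t3}.}
(a) Under $\PP_{n,0}$, $(S_t^0)$ is a stationary ergodic martingale difference sequence with covariance $I$. Its normalized partial sums converge to a Brownian motion $W$ with covariance $I$, by \cite[Theorem 23.1]{Bil} and the Cram\'er--Wold device. So $\BB[S^0]$ converges to the bridge $B$ of $W$, and $\overline{S^0S^{0\top}}\to I$.

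By Lemma \ref{l5}, tightness and the continuity of $\Phi$,
$$\sup_{\cC_n}\big|T(e(\theta,u);\theta,u)-\Phi(\BB[S^0],I)\big|\to0$$
in probability. The sequence $S^{0*}$ is independent of the data and has the same law as $S^0$. Lemma \ref{l7} and the continuity of $G$ therefore give
$$\sup_{\cC_n}\sup_x\big|\PP^*\big(T(e_\pi;\theta,u)\ge x\big)-(1-G(x))\big|\to0$$
in probability. Since $\cC_n$ is nonempty with probability tending to one and $\gamma\to0$, the expansion of $\widehat p_n$ holds under $\PP_{n,0}$.

We turn to $\PP_{n,h}$. Given the past, $(X_t-f_{\theta_0})/M_{\theta_0}$ has the law of $\zeta_{t,1}+(1+\zeta_{t,2})\xi_0$, where
$$\zeta_t=\Big(\frac{f_{\theta_t}-f_{\theta_0}+\mu_tM_{\theta_t}}{M_{\theta_0}},\ \frac{(1+\varsigma_t)M_{\theta_t}}{M_{\theta_0}}-1\Big)^\top .$$
By (R2) and dominated convergence, $\sum_t\E_{n,0}|\zeta_t-n^{-1/2}Z_{\theta_0}^\top h(t/n)|^2\to0$. By (R1), the location-scale family $\lambda_\zeta$ is differentiable in quadratic mean:
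$$\int\big(\sqrt{\lambda_\zeta}-\sqrt\lambda-\tfrac12\zeta^\top\varphi\sqrt\lambda\big)^2\le|\zeta|^2\epsilon(\zeta),$$
with $\epsilon$ bounded and $\epsilon(\zeta)\to0$ as $\zeta\to0$. Put $\omega_t=n^{-1/2}h(t/n)^\top S_t^0$. Dominated convergence now shows that the expected squared $L^2$ distances between the root conditional density under $\PP_{n,h}$ and $1+\omega_t/2$ times the root conditional density under $\PP_{n,0}$ have a sum tending to zero. The $\omega_t$ are martingale differences satisfying the Lindeberg condition, and $\sum\omega_t^2\to\int h^\top Ih$. These are the hypotheses of the Le Cam--Swensen lemma \cite[Lemma 1]{Sw}, whose conclusion is
\begin{equation}\label{lan}
\log\frac{d\PP_{n,h}}{d\PP_{n,0}}=\sum_t\omega_t-\frac12\int_0^1h^\top Ih+o_P(1).
\end{equation}
Jointly with the partial sums, $\sum\omega_t$ converges to $\int h^\top dW$. So the two sequences of laws are contiguous, and the expansion of $\widehat p_n$ remains true under $\PP_{n,h}$. By Le Cam's third lemma, $\BB[S^0]$ converges under $\PP_{n,h}$ to $B+IH$. The law of this limit is absolutely continuous with respect to that of $B$, so $G(\Phi(B+IH,I))$ has no atom. This proves (a).

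(b) The functional $\Phi_\nu$ is continuous. Choose a centered path $h_0$ with $\nu\{h:\int h^\top Ih_0\ne0\}>0$. Write $B=\zeta\,I\int_0^\cdot h_0+B^\perp$, where $\zeta$ is a nondegenerate normal variable independent of $B^\perp$. Then $\Phi_\nu(B,I)$ is strictly convex in $\zeta$, so its law has no atom.

For centered $h$, we have $\sum\omega_t=-\int\BB[S^0]^\top dh+o_P(1)$. By contiguity, the likelihood ratios in (\ref{lan}) are uniformly integrable. On the event $\|\BB[S^0]\|_\infty\le C$, the integrand of $\Phi_\nu$ is bounded uniformly in $h$. On this event, the likelihood ratio minus the integrand therefore tends to zero in $L^1$ for each $h$. Integrating with respect to $\nu$ and letting $C$ grow gives
$$L_n:=\int\frac{d\PP_{n,h}}{d\PP_{n,0}}\,\nu(dh)=\Phi_\nu(\BB[S^0],I)+o_P(1).$$
The mixture is contiguous to $\PP_{n,0}$, so $L_n$ is uniformly integrable and the singular mass tends to zero. Let $\phi_n=1\{\widehat p_n\le\alpha\}$. By (a), $\phi_n=1\{L_n>c_\alpha\}$ with probability tending to one. Hence
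$$\int\E_{n,h}(\phi_n-\psi_n)\,\nu(dh)=\E_{n,0}\big[(\phi_n-\psi_n)L_n\big]+o(1)\ge c_\alpha\,\E_{n,0}(\phi_n-\psi_n)+o(1).$$
Since $c_\alpha>0$ and $\E_{n,0}\phi_n\to\alpha$, the right side has a nonnegative lower limit. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{t4}.}
Choose $m$ with $2n\le2^m<4n$, and put $i=2^m-k^*-1$. Then $\phi_{t+i}=\phi_{2^{m-1}}$ for $1\le t\le k^*$, and $\phi_{t+i}=\phi_{2^m}$ for $k^*<t\le n$. Define $y$ by
$$y\,(\phi_{2^m}-\phi_{2^{m-1}})=\mu_2-\mu_1 .$$
Let $U'$ be obtained from $U$ by adding $y$ to $X_{-i}$. Consider the null model with past $U'$ and i.i.d.\ innovations $\xi_t+\mu_1-y\phi_{2^{m-1}}$. It produces exactly the same $X_1,\dots,X_n$ as the alternative with past $U$. Moreover $|y|\le|\mu_2-\mu_1|(4n)^\ell/\theta$ and $i+2\ge n$, so
$$\|U'-U\|\le\frac{|y|}{n\log^2n}\le\frac R2 .$$
On the event $\|U\|\le R/2$, the conditional probability of rejection is therefore at most $\alpha$. \hfill$\square$

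\end{document}
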